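# The Price of Incoherence for Wavelet Packets and Line Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilbert, Muthukrishnan and Strauss showed how to find near-optimal $B$-term representations over any dictionary in $\mathbb R^N$ whose coherence is a small enough multiple of $1/B^2$. They also proposed low-coherence substitutes for the multiscale dictionaries used in practice. We determine how well any such substitute can perform on two basic families of signals.

Fix $\alpha>1$, and let $B\to\infty$ with $B=N^{o(1)}$. For every dictionary of coherence at most $B^{-\alpha}$, the best $B$ terms capture at most a $1/\alpha+o(1)$ fraction of the energy of some Walsh wavelet packet. Conversely, one such dictionary captures $1/\alpha-o(1)$ of every packet. The same sharp constant holds for digital line segments of length at least $B^{3\alpha}$, where we average over slope and position and take the worst length. At coherence $1/B^2$, the unavoidable loss is therefore one half of the energy.

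For wavelet packets we also treat dictionaries that satisfy only a restricted isometry condition of order $3B$ with fixed constants. There, a small error $\epsilon$ requires $\Omega(\min\{\sqrt N,2^{c/\epsilon}\})$ terms. All the results are unconditional.

## 1 Introduction

**1.1 Background on Dictionary Design.** A *dictionary* is a set $\mathcal D=\{\phi_i\}$ of unit vectors, or *atoms*, spanning $\mathbb R^N$. It is *$\mu$-coherent* if $|\langle\phi_i,\phi_{i'}\rangle|\le\mu$ for $i\ne i'$. For a signal $\mathbf A$, put
$$\mathrm{err}_B(\mathbf A)=\min_{\mathbf R}\|\mathbf A-\mathbf R\|^2,\qquad \mathrm{cap}_B(\mathbf A)=\|\mathbf A\|^2-\mathrm{err}_B(\mathbf A),$$
where $\mathbf R$ ranges over linear combinations of at most $B$ atoms. These are the energy lost and the energy captured by the best $B$-term representation.

Gilbert, Muthukrishnan and Strauss [10] gave an efficient algorithm whose squared error is at most $(1+2064\mu B^2)\,\mathrm{err}_B(\mathbf A)$ when $\mu B<1/32$. This guarantee is useful only if $\mathrm{err}_B$ is small on the signals of interest. Accordingly, the second half of their paper argues that natural dictionaries can be given low coherence by small variations. Its main example, the *segmentlets*, is modeled on beamlets [7] and is intended to capture edges in images.

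We ask how far this program can be taken. Suppose that the designer knows the family of signals and may choose any $\mu$-coherent dictionary, of any size and structure. How small can $\mathrm{err}_B$ be made?

**1.2 State of the Art.** The algorithmic side of [10] has been improved repeatedly [15, 16, 17]. For example, Livshitz [15] showed that $2B$ greedy steps come within a factor 3 of the optimal $B$-term error when $\mu B\le 1/20$. Similar guarantees hold under restricted isometry [19]. Çivril [3] proved computational hardness at larger coherence. These results take the dictionary as given, and do not bound the optimal error itself.

Lower bounds valid for every *orthonormal basis* have a long history; see Donoho [6] and Kashin [13]. Recently, Elbrächter and Petersen [9] constructed classes that are hard for all dictionaries satisfying a lower Riesz bound. In a related direction, Kelner, Koehler, Meka and Rohatgi [14] found regression problems for which no change of basis repairs the Lasso.

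Our setting has two features that call for a different method. The signal families are small enough to serve as their own, highly coherent, dictionaries, so counting gives nothing. Also, an incoherent dictionary can be enormously redundant, so it obeys no useful global Bessel inequality. We know of no earlier bound for these families that applies to all incoherent dictionaries.

**1.3 Two Multiscale Families.** Logarithms are to base 2.

- *Walsh wavelet packets* [4, 18]. Let $N=2^J$ and identify $\mathbb R^N$ with $(\mathbb R^2)^{\otimes J}$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$, and let $h_0,h_1=(e_0\pm e_1)/\sqrt2$. The packets of *scale* $l\in\{0,\dots,J\}$ are
$$h_{\sigma_1}\otimes\dots\otimes h_{\sigma_l}\otimes e_{\sigma_{l+1}}\otimes\dots\otimes e_{\sigma_J},\qquad\sigma\in\{0,1\}^J.$$
They are the Walsh functions on dyadic intervals of length $2^l$, and they form an orthonormal basis.

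- *Digital line segments.* Let $N=n^2$ and regard $\mathbb R^N$ as the images on the grid $\{1,\dots,n\}^2$. For a function $g$ on $\mathbb R^2$, a length $p\ge1$, and $\sigma=(s,z)\in\mathbb R\times\mathbb R^2$, put
$$g_{p,\sigma}(x,y)=p^{-1/2}\,g\big((x-z_1)/p,\ y-z_2-s(x-z_1)\big).$$
Let $\chi$ be the indicator of $[-\frac12,\frac12)^2$. Take an integer $p\le n/4$ and $\sigma\in\Omega(p)=[-1,1]\times[p+1,n-p]^2$. The restriction of $\chi_{p,\sigma}$ to $\mathbb Z^2$ is a unit vector supported in the grid. It consists of $p$ pixels, one per column, along the line of slope $s$ through $z$. We call it a *segment*, and write $\overline{\mathrm{err}}_B(p)$ for the mean of $\mathrm{err}_B$ over $\sigma\in\Omega(p)$.

**1.4 Our Contributions.** In the first two items, $\alpha>1$ is fixed, $\mu=B^{-\alpha}$ and $B\to\infty$.

- Every $\mu$-coherent dictionary has a packet with
$$\mathrm{err}_B\ \ge\ \Big(1-\frac1\alpha\Big)\Big(1-\frac{2\log B}{\log N}\Big)-o(1).$$
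For $B=N^{o(1)}$ this is sharp: some $\mu$-coherent dictionary has $\mathrm{err}_B\le1-1/\alpha+o(1)$ on all packets (Theorem 3.1).

- For $B=N^{o(1)}$, the best possible value of $\max_p\overline{\mathrm{err}}_B(p)$, over lengths $\mu^{-3}\le p\le n/4$, is also $1-1/\alpha+o(1)$ (Theorems 3.3 and 3.4).

- Suppose a dictionary is a restricted isometry of order $3B$ with fixed constants, and approximates every packet to within $\epsilon\le1/2$ in norm using $B$ terms. Then $B=\Omega(\min\{\sqrt N,2^{c/\epsilon}\})$ (Theorem 3.2). For large $N$, $B=2^{O(1/\epsilon^2)}$ suffices, even with $\mu B\le1/4$.

The approximation factor in [10] is bounded only when $\mu B^2=O(1)$. In that range, for growing $B=N^{o(1)}$, segments of some length lose at least $1/2-o(1)$ of their energy on average, whatever dictionary replaces the segmentlets.

**1.5 Technical Overview.** A packet is a combination of at most $B$ packets of any scale within $\log B$ of its own. So one basis serves about $2\log B$ scales. Two bases can share a $\mu$-coherent dictionary if their scales differ by $2\log(1/\mu)$. The ratio of these two numbers is $1/\alpha$. Our constructions spread this fraction evenly over the scales.

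The main work is to show that arbitrary atoms, which may superpose many scales, do no better. By an uncertainty principle of Donoho–Stark type [8], no component of an atom stays concentrated for much more than $2\log B$ scales. We sort the components by their *age*, meaning the number of scales for which they have been concentrated. The relevant projections do not commute, so we define age by an operator recursion. Components of equal age at different scales are nearly orthogonal. Finally, coherence supplies a Bessel inequality that holds on average within each window of scales. Summing over ages and windows gives the exact constant.

## 2 General Multiscale Families

**2.1 Ladders.** We first isolate what the lower bound needs. The subscript HS denotes the Hilbert–Schmidt norm or inner product.

DEFINITION 2.1. *A* ladder *with ratio $q\ge2$ and constant $C\ge1$ consists of a real Hilbert space $\mathcal H$, a nonzero operator $V:\mathcal H\to\mathbb R^N$, and measurable families $(v_\sigma)_{\sigma\in\Omega_j}$ in $\mathcal H$, indexed by measure spaces $\Omega_1,\dots,\Omega_m$ called* levels. *With $K=\|V\|_{\rm HS}^2$, we require the following.*

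*(L1) We have $|\Omega_j|\le K$, $\|V\|\le C$ and $\|v_\sigma\|\le C$. For all $h\in\mathcal H$, $\int_{\Omega_j}\langle h,v_\sigma\rangle^2d\sigma\le\|h\|^2$.*

*(L2) For all $j,k$ and $\sigma\in\Omega_j$, $\int_{\Omega_k}|\langle v_\sigma,v_\tau\rangle|\,d\tau\le Cq^{|j-k|/2}$.*

*(L3) For $a\ge1$, $j_0<\dots<j_a$, $\sigma_0\in\Omega_{j_0}$ and $\sigma_a\in\Omega_{j_a}$,*
$$\int_{\Omega_{j_1}\times\dots\times\Omega_{j_{a-1}}}\prod_{l=1}^a|\langle v_{\sigma_{l-1}},v_{\sigma_l}\rangle|\,d\sigma_1\cdots d\sigma_{a-1}\le C^aq^{-a/2}.$$

*The* signals *of the ladder are $\mathbf A_\sigma=Vv_\sigma$.*

**2.2 Age.** In the next lemma, $P_{j,r}$ should be read as selecting the components of age at least $r$ at level $j$.

LEMMA 2.1. *Let $a,b\ge1$ be integers and let $\eta>0$. Let $(H_j)_{j\in\mathbb Z}$ be Hilbert spaces, with bounded operators $U_{kj}:H_j\to H_k$ for $0<k-j\le b$. Suppose every composition of $a$ of these operators has norm at most $\eta^{a+1}$. Then there are operators $I=P_{j,0}\succeq P_{j,1}\succeq\dots\succeq P_{j,a}\succeq0$ on each $H_j$ such that:*

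1. *$\|P_{j,a}\|\le b^a\eta^2$.*
2. *If $0<k-j\le b$, $0\le r<a$, $0\preceq F\preceq P_{j,r}$ and $0\preceq F'\preceq I-P_{k,r+1}$, then $\|F'U_{kj}F\|\le\eta$.*

*Proof.* Define recursively
$$W_{k,r+1}=\eta^{-2}\sum_{j=k-b}^{k-1}U_{kj}P_{j,r}U_{kj}^*,\qquad P_{k,r+1}=I-(I+W_{k,r+1})^{-1}.$$
The map $W\mapsto I-(I+W)^{-1}$ preserves the order of positive operators. Since $P_{j,1}\preceq P_{j,0}$, induction shows that $P_{j,r}$ decreases with $r$.

We also have $P_{k,r+1}\preceq W_{k,r+1}$. Applying this $a$ times gives $P_{k,a}\preceq\eta^{-2a}\sum_\Pi\Pi\Pi^*$, where $\Pi$ ranges over the $b^a$ compositions of length $a$ ending in $H_k$. This proves the first statement.

For the second, write $W=W_{k,r+1}$. Then $U_{kj}FU_{kj}^*\preceq\eta^2W$ and $F'\preceq(I+W)^{-1}$. Since $F,F'\preceq I$,
$$\|F'U_{kj}F\|^2\le\|(I+W)^{-1/2}U_{kj}F^{1/2}\|^2\le\eta^2\|W(I+W)^{-1}\|\le\eta^2.\qquad∎$$

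**2.3 The Energy Bound.**

THEOREM 2.1. *Fix $C$ and integers $a,b\ge1$. Take a ladder with ratio $q$ and constant $C$, and a $\mu$-coherent dictionary. Put $\delta=\max\{Bq^{-a/2},\ \mu Bq^{b/2}\}$. Then*
$$\sum_{j=1}^m\int_{\Omega_j}\mathrm{cap}_B(\mathbf A_\sigma)\,d\sigma\le\Big(\frac a{a+b}+o(1)\Big)(m+b)K,$$
*where $o(1)\to0$ as $\delta\to0$, at a rate depending only on $a,b,C$.*

*Proof.* Implied constants depend only on $a,b,C$, and we assume that $\delta$ is small. We use the fact that the Gram matrix of any $M$ atoms has its eigenvalues in $[1-\mu M,1+\mu M]$.

*Heavy atoms.* Put $B'=B/\sqrt\delta$, so that $\mu B'\le\sqrt\delta$. Call $\phi_i$ *heavy* for $\sigma$ if $\langle\mathbf A_\sigma,\phi_i\rangle^2\ge1/B'$.

Any set of at most $\lfloor2C^4B'\rfloor+1$ atoms has a Gram matrix of norm at most 2. Its squared inner products with $\mathbf A_\sigma$ therefore sum to at most $2C^4$. Hence each $\sigma$ has at most $2C^4B'$ heavy atoms, and their squared inner products sum to $O(1)$.

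Let $\Omega_{ij}\subseteq\Omega_j$ be the set where $\phi_i$ is heavy. Let $x_{ij}(\sigma)=\langle\mathbf A_\sigma,\phi_i\rangle$ on $\Omega_{ij}$, and let it be zero elsewhere. Then
$$E_j:=\sum_i\|x_{ij}\|_{L^2}^2=O(K).$$
Among any $B$ atoms, those that are not heavy have squared inner products summing to at most $B/B'=\sqrt\delta$. Since $\mu B\le\delta$,
$$\int_{\Omega_j}\mathrm{cap}_B(\mathbf A_\sigma)\,d\sigma\le\frac{E_j+\sqrt\delta K}{1-\delta}.\tag{2.1}$$

*Ages for one atom.* Fix $i$. Applying (L1) to $h=V^*\phi_i$ gives $|\Omega_{ij}|\le C^2B'$. Let $H_j=L^2(\Omega_{ij})$, with $H_j=\{0\}$ for $j\notin[1,m]$. Define
$$T_j:H_j\to\mathcal H,\qquad T_jz=\int z(\sigma)v_\sigma\,d\sigma,\qquad U_{kj}=T_k^*T_j.$$
By (L1), $\|T_j\|\le1$. By (L3), a composition of $a$ of the $U_{kj}$ along increasing levels has a kernel bounded by $C^aq^{-a/2}$. Its norm is thus at most $C^{a+2}B'q^{-a/2}=O(\sqrt\delta)$. So Lemma 2.1 applies, with an $\eta=o(1)$ that does not depend on $i$. We suppress the dependence of the operators on $i$.

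*A Bessel inequality in one window.* Fix a window of levels $[w,w+b]$ and an age $r\in\{0,\dots,a-1\}$. For each atom put
$$F_j=\begin{cases}P_{j,r},&j=w,\\ P_{j,r}-P_{j,r+1},&w<j<w+b,\\ I-P_{j,r+1},&j=w+b.\end{cases}$$
With $j$ ranging over the window, define
$$z_{ij}=F_jx_{ij},\qquad y_i=\sum_jT_jz_{ij},\qquad S=S_{w,r}=\sum_{i,j}\langle z_{ij},x_{ij}\rangle\ge0.$$
We claim that
$$S\le(1+o(1))K.\tag{2.2}$$

Let $Y:\mathcal H\to\mathbb R^N$ be the operator $Yh=\sum_i\langle y_i,h\rangle\phi_i$. Then $\langle Y,V\rangle_{\rm HS}=\sum_i\langle\phi_i,Vy_i\rangle=S$, and
$$\|Y\|_{\rm HS}^2\le\sum_i\|y_i\|^2+\mu\sum_{i\ne i'}|\langle y_i,y_{i'}\rangle|.\tag{2.3}$$

Consider the first sum. Since $0\preceq F_j\preceq I$, we have $\|T_jz_{ij}\|^2\le\langle z_{ij},x_{ij}\rangle$. For $j<k$ in the window, $F_j\preceq P_{j,r}$ and $F_k\preceq I-P_{k,r+1}$. Lemma 2.1 then gives
$$|\langle T_jz_{ij},T_kz_{ik}\rangle|\le\eta\|x_{ij}\|\|x_{ik}\|.$$
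Summing over $i$ by Cauchy–Schwarz, we get $\sum_i\|y_i\|^2\le S+O(\eta K)$.

For the second sum, let $Z_j(\sigma)=\sum_i|z_{ij}(\sigma)|$. Only the $O(B')$ atoms that are heavy for $\sigma$ contribute, so $\|Z_j\|_{L^2}^2=O(B'E_j)=O(B'K)$. By (L2) and Schur's test, the second term of (2.3) is at most
$$\mu\sum_{j,k}\iint|\langle v_\sigma,v_\tau\rangle|Z_j(\sigma)Z_k(\tau)\,d\sigma\,d\tau=O(\mu B'q^{b/2}K)=O(\sqrt\delta K).$$
Therefore $S^2\le K\|Y\|_{\rm HS}^2\le K(S+o(K))$, which proves (2.2).

*Summation.* Sum (2.2) over $1-b\le w\le m$ and $0\le r<a$. For each $r$, every level occupies each position of the window once. So the operators applied to $x_{ij}$ add up to
$$\sum_{r=0}^{a-1}\big(I+b(P_{j,r}-P_{j,r+1})\big)=(a+b)I-bP_{j,a}\succeq(a+b-o(1))I.$$
Hence $(a+b-o(1))\sum_jE_j\le(1+o(1))\,a(m+b)K$. Now apply (2.1). ∎

COROLLARY 2.1. *Fix $\alpha>1$, $\epsilon>0$ and $C$. For every large enough $B$ there is a power of two $q\ge2$ with the following property. Take any $B^{-\alpha}$-coherent dictionary, and any ladder with ratio $q$, constant $C$ and $\beta:=2\log B/(m\log q)\le2$. Then some level $j$ satisfies*
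$$\frac1K\int_{\Omega_j}\mathrm{cap}_B(\mathbf A_\sigma)\,d\sigma\le1-\Big(1-\frac1\alpha\Big)(1-\beta)+\epsilon.$$

*Proof.* Take a large constant $a$, and let $b=\lfloor(\alpha-1)(a-1)\rfloor-1$. Choose $q$ with $B^{2/(a-1)}\le q<2B^{2/(a-1)}$. Then $\delta\le2^{b/2}B^{-1/(a-1)}\to0$ and $b/m\le(\alpha-1)\beta+o(1)$.

By Theorem 2.1, the mean over the levels is at most $\frac a{a+b}(1+(\alpha-1)\beta)+o(1)$. Since $a/(a+b)\to1/\alpha$ as $a\to\infty$, a large enough $a$ gives the claim. ∎

**2.4 Combining Dictionaries.** Both constructions use the next lemma. It turns several incoherent systems, each good for some of the signals, into one dictionary that attains their average performance. The proof uses the random projection of Johnson and Lindenstrauss [12].

LEMMA 2.2. *Let $N$ be large enough, $B\le N$ and $N^{-1/2}\log N\le\mu\le1$. Let $\mathcal X$ be a set of at most $N^9$ unit vectors in $\mathbb R^N$. For $c=1,\dots,d$, let $\mathcal D_c$ be a $(\mu/2)$-coherent set of unit vectors in a Hilbert space $\mathcal H_c\supseteq\mathbb R^N$.*

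*Suppose each $\mathbf A\in\mathcal X$ is within distance $\epsilon_{\mathbf A}$ of a representation over $\mathcal D_c$ for $k$ different values of $c$, and that these $k$ representations have at most $B$ terms in total. Then some $\mu$-coherent dictionary in $\mathbb R^N$, of size at most $B|\mathcal X|+N$, satisfies*
$$\mathrm{err}_B(\mathbf A)\le1-k/d+\epsilon_{\mathbf A}^2+\mu\qquad\text{for all }\mathbf A\in\mathcal X.$$

*Proof.* The union of the $\mathcal D_c$ is $(\mu/2)$-coherent in $\bigoplus_c\mathcal H_c$. Embed $\mathbb R^N$ isometrically in this space by $\mathbf A\mapsto d^{-1/2}(\mathbf A,\dots,\mathbf A)$. Let $\mathbf R_{\mathbf A}$ be $d^{-1/2}$ times the sum of the $k$ representations of $\mathbf A$. Then
$$\|\mathbf A-\mathbf R_{\mathbf A}\|^2\le1-k/d+\epsilon_{\mathbf A}^2.$$
We may ignore any $\mathbf A$ for which this bound exceeds 1.

Let $\mathcal Y$ consist of the atoms used and the vectors $\mathbf A-\mathbf R_{\mathbf A}$. Map the span of $\mathbb R^N\cup\mathcal Y$ linearly to $\mathbb R^N$, using the identity on $\mathbb R^N$ and a matrix of independent $\mathcal N(0,1/N)$ entries on its orthogonal complement. By Gaussian tail bounds and a union bound, with high probability all inner products and squared norms in $\mathcal Y$ change by $O(\sqrt{\log N/N})=o(\mu)$.

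Normalize the images of the atoms, and add $N$ independent uniformly random unit vectors. These span $\mathbb R^N$ almost surely. With high probability, their inner products with all other atoms are also $o(\mu)$. ∎

## 3 Special Families

**3.1 Wavelet Packets.** Two packets of scales $l\le l'$ have a nonzero inner product exactly when their index strings agree outside positions $l+1,\dots,l'$. Its magnitude is then $2^{-(l'-l)/2}$. In particular, each is a combination of $2^{l'-l}$ packets of the other scale.

THEOREM 3.1. *Let $N=2^J$.*

1. *Fix $\alpha>1$. Every $B^{-\alpha}$-coherent dictionary has a packet $\mathbf A$ with*
$$\mathrm{err}_B(\mathbf A)\ge\Big(1-\frac1\alpha\Big)\Big(1-\frac{2\log B}{\log N}\Big)-o(1),$$
*where $o(1)\to0$ as $B\to\infty$, at a rate depending only on $\alpha$.*
2. *Let $N$ be large enough, $B\ge4$ and $N^{-1/2}\log N\le\mu\le1/B$. There is a $\mu$-coherent dictionary of size $O(BN\log N)$ for which every packet satisfies*
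$$\mathrm{err}_B(\mathbf A)\le1-\frac{2\log B-5}{2\log(1/\mu)+3}+\mu.$$

*Proof.* For the first statement, we may assume $2\log B\le J$. Fix $\epsilon>0$ and take $q$ from Corollary 2.1 with $C=1$. Let $V$ be the identity, so $K=N$. Let the levels be the bases of scales $0,\log q,2\log q,\dots$ up to $J$, with counting measure.

Conditions (L1) and (L2) are immediate. In (L3), a nonzero term requires each intermediate packet, say of scale $l$, to agree with the last packet in positions up to $l$ and with the first packet in the other positions. So there is at most one nonzero term, and it equals $q^{-(j_a-j_0)/2}\le q^{-a/2}$. Since $m\log q\ge J$ and $\epsilon$ is arbitrary, Corollary 2.1 gives the statement.

For the second statement we use a shifting argument, as in [1]. Put
$$r=\lfloor\log B\rfloor-2,\qquad d=\lceil2\log(1/\mu)\rceil+2.$$
Embed $\mathbb R^N$ in $(\mathbb R^2)^{\otimes(J+2r)}$ by $\mathbf A\mapsto h_0^{\otimes r}\otimes\mathbf A\otimes e_0^{\otimes r}$. In the larger space, let $\mathcal D_c$ consist of the packets whose scale is $c$ modulo $d$. Its coherence is at most $2^{-d/2}\le\mu/2$.

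A packet of scale $l$ becomes one of scale $l+r$. It has an exact representation at each of the scales $l,\dots,l+2r$, and these scales are distinct modulo $d$. The total number of terms is $\sum_{|t|\le r}2^{|t|}<2^{r+2}\le B$. Apply Lemma 2.2 with $k=2r+1$ and $\epsilon_{\mathbf A}=0$. ∎

**3.2 Wavelet Packets under Restricted Isometry.** With $\mu=1/(4B)$, the construction above has squared error $O(1/\log B)$. So for large $N$, error $\epsilon$ is attained with $2^{O(1/\epsilon^2)}$ terms. We now show that exponential growth is necessary, even under a much weaker hypothesis. Write $\Phi x=\sum_ix_i\phi_i$.

THEOREM 3.2. *Suppose $\kappa^{-1}\|x\|^2\le\|\Phi x\|^2\le\kappa\|x\|^2$ for all $x$ with at most $3B$ nonzero entries. If $0<\epsilon\le1/2$ and every packet has $\mathrm{err}_B\le\epsilon^2$, then*
$$B\ge\frac1{23\kappa}\min\big\{\sqrt N,\ 2^{1/(16\kappa\epsilon)}\big\}.$$

The hypothesis holds with $\kappa=4$ whenever $\mu B\le1/4$.

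*Proof.* For each packet $v$, let $x_v$ be the coefficient vector of a best representation. Since $\Phi x_v$ is an orthogonal projection of $v$, we have $\langle\Phi x_v,v\rangle\ge3/4$ and $\|x_v\|_1\le\sqrt{\kappa B}$.

Define the linear map $X_l$ by $X_lv=x_v$ on the packets of scale $l$. Then $\|\Phi X_l-I\|_{\rm HS}\le\epsilon\sqrt N$. For $v$ of scale $l+1$, the vector $(X_{l+1}-X_l)v$ has at most $3B$ nonzero entries. Hence
$$\|X_{l+1}-X_l\|_{\rm HS}\le2\epsilon\sqrt{\kappa N}.\tag{3.1}$$

Let $k=\min\{J,\lfloor1/(8\kappa\epsilon)\rfloor\}$ and $\lambda=1/(4\sqrt{\kappa B})$. For $v$ of scale $k$, put $y_v(i)=\langle\phi_i,v\rangle$ if $x_v(i)\ne0$ and $|\langle\phi_i,v\rangle|\ge\lambda$, and put $y_v(i)=0$ otherwise. Then
$$\|y_v\|^2\le\kappa,\qquad\langle x_v,y_v\rangle\ge\tfrac34-\lambda\|x_v\|_1\ge\tfrac12,\qquad\sum_v|y_v(i)|\le1/\lambda,$$
the last by Parseval's identity for $\phi_i$. Define the linear map $Y$ by $Yv=y_v$. By (3.1),
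$$\langle X_0,Y\rangle_{\rm HS}\ge\langle X_k,Y\rangle_{\rm HS}-2\epsilon\kappa kN\ge N/4.$$
On the other hand, with $u$ ranging over scale $0$ and $v$ over scale $k$,
$$\langle X_0,Y\rangle_{\rm HS}=\sum_{u,v}\langle u,v\rangle\langle x_u,y_v\rangle\le2^{-k/2}N\sqrt{\kappa B}/\lambda=4\kappa BN2^{-k/2}.$$
Thus $B\ge2^{k/2}/(16\kappa)$, which implies the claim. ∎

**3.3 Segments: The Lower Bound.** The segments of one length do not form an orthonormal basis. To obtain a ladder, we smooth them and then filter them as in ridgelet analysis [2].

Call a real function $g$ *admissible* if its Fourier transform $\hat g(\xi,\omega)$ is smooth and has compact support in $\{\omega\ne0\}$. Admissible functions are dense in real $L^2(\mathbb R^2)$. The map $g\mapsto g_{p,\sigma}$ is an isometry, and
$$\widehat{g_{p,\sigma}}(\xi,\omega)=p^{1/2}e^{-2\pi i(z_1\xi+z_2\omega)}\,\hat g\big(p(\xi+s\omega),\omega\big).\tag{3.2}$$
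Let $\rho(t)=(1+|t|)^{-2}$.

LEMMA 3.1. *For admissible $g,g'$ there is a constant $C$ such that, for all $1\le p\le p'$, $\sigma=(s,z)$ and $\sigma'=(s',z')$,*
$$|\langle g_{p,\sigma},g'_{p',\sigma'}\rangle|\le C\sqrt{p/p'}\ \mathbf 1\big[|s-s'|\le C/p\big]\,\rho(t_1)\rho(t_2),$$
*where $t_1=(z_1-z_1')/p'$ and $t_2=z_2-z_2'-s'(z_1-z_1')$.*

*Proof.* By (3.2), the Fourier supports are disjoint unless $|s-s'|=O(1/p)$. A change of variables shows that the inner product equals
$$\sqrt{p/p'}\iint g(X,Y)\,g'\big(t_1+(p/p')X,\ t_2+(s-s')pX+Y\big)\,dX\,dY.$$
Now use the bound $|g'(x,y)|=O(\rho(x)\rho(y))$, the inequality $\rho(t+u)\le\rho(t)(1+|u|)^2$, and the rapid decay of $g$. ∎

In this subsection and the next, we fix a small $\epsilon>0$ and an admissible $g$ with $\|g\|=1$ and $\|g-\chi\|\le\epsilon$. Choose $M\ge1$ so that $\hat g$ is supported in $\{|\xi|\le M,\ 1/M\le|\omega|\le M\}$. For $\sigma$ uniform in $\Omega(p)$, the position $z$ is uniform modulo $\mathbb Z^2$. Therefore
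$$\mathbb E_\sigma\|\chi_{p,\sigma}-g_{p,\sigma}\|_{\ell^2(\mathbb Z^2)}^2=\|\chi-g\|^2\le\epsilon^2.\tag{3.3}$$

THEOREM 3.3. *Fix $\alpha>1$. For every $B^{-\alpha}$-coherent dictionary and all integers $1\le P<P'\le n/4$, some integer $p\in[P,P']$ satisfies*
$$\overline{\mathrm{err}}_B(p)\ge\Big(1-\frac1\alpha\Big)\Big(1-\frac{2\log B}{\log(P'/P)}\Big)-o(1),$$
*where $o(1)\to0$ as $B\to\infty$, at a rate depending only on $\alpha$.*

*Proof.* We may assume $P'/P\ge B^2$. Put
$$\gamma(\omega)=\frac\epsilon{2M}+\int|\hat g(\xi,\omega)|^2d\xi,$$
and define real functions $v$ and $f$ by
$$\hat v=\hat g\sqrt{|\omega|/\gamma},\qquad\hat f=\sqrt{\gamma/|\omega|}\ \mathbf 1\big[1/M\le|\omega|\le M,\ |\xi|\le(1+\epsilon)|\omega|\big].$$
Then $v$ is admissible, and $2\le\|f\|^2\le2(1+\epsilon)^2$.

Let $\mathcal H=L^2(\mathbb R^2)$, and let $Vh$ be the restriction of $h*f$ to the grid. Then $K=N\|f\|^2$. Since $\hat f$ is bounded and has bounded support, $\|V\|$ is bounded independently of $N$.

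Given an integer $q\ge2$, consider the lengths $p_j=\lceil M^2/\epsilon\rceil Pq^{j-1}$, $j\ge1$, that are at most $\epsilon P'$. Let $\Omega_j=\Omega(p_j)$ with Lebesgue measure, and let $v_\sigma=v_{p_j,\sigma}$. Then
$$2N(1-3\epsilon)^2\le|\Omega_j|\le2N\le K\le2N(1+\epsilon)^2.\tag{3.4}$$
On the Fourier support of $v_\sigma$ we have $|\xi|\le|\omega|+M/p_j\le(1+\epsilon)|\omega|$. So $v_\sigma*f=g_{p_j,\sigma}$, and $\mathbf A_\sigma$ is the restriction of $g_{p_j,\sigma}$ to the grid.

We check that this is a ladder whose constant depends only on $\epsilon$ and $g$.

*(L1).* Only the last condition remains. Extend the integral to all $(s,z)\in\mathbb R^3$. By Plancherel's identity and (3.2), it becomes
$$\iint|\hat h(\xi,\omega)|^2\Big(\frac1{|\omega|}\int|\hat v(t,\omega)|^2dt\Big)d\xi\,d\omega\le\|h\|^2.$$

*(L2).* Integrate the bound of Lemma 3.1 over either $\sigma$ or $\sigma'$. The position contributes $O(p')$ and the slope contributes $O(1/p)$. The result is $O(\sqrt{p'/p})$.

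*(L3).* Apply Lemma 3.1 to each factor. Discard the two $\rho$'s in the last factor and the indicator in the first. With the slopes fixed, integrate the positions of $\sigma_{a-1},\dots,\sigma_1$, in that order. The position of $\sigma_l$ contributes $O(p_{j_l})$. Then integrate the slopes of $\sigma_1,\dots,\sigma_{a-1}$, in that order. The slope of $\sigma_l$ contributes $O(1/p_{j_l})$. What remains is $O(1)^a\sqrt{p_{j_0}/p_{j_a}}$, as required.

Now take $q$ from Corollary 2.1. We have $m\log q\ge\log(P'/P)-O(1)$, so $\beta\le2\log B/\log(P'/P)+o(1)$. By (3.4), some level has
$$\mathbb E_\sigma\,\mathrm{cap}_B(\mathbf A_\sigma)\le1-(1-1/\alpha)(1-\beta)+O(\epsilon),$$
with an absolute implied constant. The function $\sqrt{\mathrm{cap}_B}$ is a maximum of norms of projections, so it is 1-Lipschitz. By (3.3), the same bound holds for the segments of length $p_j$, up to a further $O(\epsilon)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎

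**3.4 Segments: A Matching Dictionary.**

THEOREM 3.4. *Fix $\alpha>1$, let $\mu=B^{-\alpha}$, and suppose $\mu^{-3}\le n/4$. There is a $\mu$-coherent dictionary of size $N^{O(1)}$ such that*
$$\overline{\mathrm{err}}_B(p)\le1-1/\alpha+o(1)\qquad\text{for all integers }p\in[\mu^{-3},n/4],$$
*where $o(1)\to0$ as $B\to\infty$, at a rate depending only on $\alpha$.*

*Proof.* Implied constants may depend on $\epsilon$ and $g$, and we take $B$ large.

*A frame for each length.* We use the standard construction of [5], with sheared windows as in [11]. Let $w$ be real and smooth, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}w(t+l)^2=1$. Let $0\le\nu\le1$ be smooth and even, equal to 1 for $1/M\le|\omega|\le M$, and supported in $1/(2M)\le|\omega|\le2M$. Put $L=4M$, and define an admissible $\psi$ by $\hat\psi(\xi,\omega)=L^{-1}\nu(\omega)w(\xi/\omega)$. Let
$$\Psi_j=\big\{\psi_{2^j,(l2^{-j},z)}:\ l\in\mathbb Z,\ z\in(2^j/L)\mathbb Z\times(1/L)\mathbb Z\big\}.$$

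For fixed $l$, the common Fourier support has horizontal sections of length at most $L2^{-j}$ and vertical extent at most $L$. So its translates by the dual lattice are disjoint up to null sets. Parseval's identity in $z$, followed by summation over $l$, gives
$$\sum_{\zeta\in\Psi_j}\langle h,\zeta\rangle^2=\iint|\hat h|^2\nu^2.\tag{3.5}$$
Thus the Gram operator of any subset of $\Psi_j$ is at most $I$, and the squared coefficients of $g_{p,\sigma}$ sum to 1. We also have
$$\sum_{\zeta\in\Psi_j}|\langle g_{p,\sigma},\zeta\rangle|=O\big(2^{|j-\log p|/2}\big).\tag{3.6}$$
To see this, apply Lemma 3.1. If $2^j\le p$, then $O(1)$ slopes contribute, and for each the sum of $\rho(t_1)\rho(t_2)$ over $z$ is $O(p2^{-j})$. If $2^j>p$, then $O(2^j/p)$ slopes contribute, and for each that sum is $O(1)$.

*Passing to pixels.* Call a slope $s$ *$\theta$-generic* if $|s|\le2$ and $|u_1+su_2|\ge\theta$ for all nonzero $u\in\mathbb Z^2$ with $\|u\|_\infty\le12M$. Fix $\theta>0$ so that all but an $\epsilon$ fraction of $[-1,1]$ is $2\theta$-generic.

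Let $h$ and $h'$ each have the form $g_{p,\sigma}$ or $\psi_{p,\sigma}$, with $\theta$-generic slopes $s,s'$ and lengths $p'\ge p\ge\mu^{-2}$. We claim that
$$\langle h,h'\rangle_{\ell^2(\mathbb Z^2)}=\langle h,h'\rangle_{L^2(\mathbb R^2)}+O(\mu^2).\tag{3.7}$$
By Poisson summation, the difference is $\sum_{u\ne0}(\hat h*\hat h')(u)$. Only $\|u\|_\infty\le12M$ can contribute. For such a $u$, the integrand of the convolution vanishes unless
$$|\xi+s\omega|\le2M/p\quad\text{and}\quad|u_1+s'u_2-\xi-s'\omega|\le2M/p'.$$
These inequalities imply $|u_1+s'u_2+(s-s')\omega|\le4M/p\le\theta/2$. Since $|\omega|\le2M$, genericity forces $|s-s'|\ge\theta/(4M)$. So $\omega$ lies in an interval of length $O(1/p)$. For each $\omega$, the variable $\xi$ lies in an interval of length $O(1/p')$. The integrand is $O(\sqrt{pp'})$, which proves (3.7).

*The incoherent systems.* For $2^j\ge\mu^{-2}$, let $\Psi_j'$ consist of the members of $\Psi_j$ with $\theta$-generic slope. Let $G_j\preceq I$ be its Gram operator with respect to $L^2(\mathbb R^2)$. Following Naimark's dilation, associate with each $\zeta\in\Psi_j'$ the vector
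$$\phi_\zeta=\zeta|_{\mathbb Z^2}\oplus(I-G_j)^{1/2}e_\zeta\ \in\ \ell^2(\mathbb Z^2)\oplus\bigoplus_j\ell^2(\Psi_j'),$$
where $e_\zeta$ is the coordinate vector of $\zeta$. This space contains $\mathbb R^N$.

By (3.7), the Gram matrix of the vectors with a common $j$ differs from the identity by $O(\mu^2)$ in each entry. By Lemma 3.1 and (3.7), vectors with indices $j\ne j'$ have inner product $O(2^{-|j-j'|/2}+\mu^2)$. Let $d=\lceil2\log(1/\mu)\rceil+C_1$, for a large enough integer constant $C_1$. After normalization, the vectors with $j\equiv c\pmod d$ form a $(\mu/2)$-coherent system $\mathcal D_c$.

*The representations.* Let $r=\lfloor\log B-2\log\log B\rfloor$. Take $p\in[\mu^{-3},n/4]$ and $\sigma\in\Omega(p)$ with $2\theta$-generic slope. Choose $2r$ consecutive integers $j$ with $|j-\log p|\le r$. They are distinct modulo $d$, and each satisfies $2^j\ge\mu^{-2}$.

Fix one such $j$. By Lemma 3.1, a coefficient $x_\zeta=\langle g_{p,\sigma},\zeta\rangle$ with $\zeta\in\Psi_j$ can be nonzero only if the two slopes differ by $O(\mu^2)$. In that case $\zeta\in\Psi_j'$. Keep the $\lfloor B/(2r)\rfloor$ coefficients of largest magnitude, and call the resulting vector $x$. By (3.6), the squares of the discarded coefficients sum to at most
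$$O(2^r)/\lfloor B/(2r)\rfloor=O(1/\log B).$$
So (3.5) and (3.7) give
$$\Big\|g_{p,\sigma}|_{\mathbb Z^2}-\sum_\zeta x_\zeta\phi_\zeta\Big\|^2=1-\|x\|^2+O(\mu^2B)=o(1).$$

Thus the segment with parameters $(p,\sigma)$ has representations over $2r$ of the systems $\mathcal D_c$, with at most $B$ terms in total. Each is within distance $\|\chi_{p,\sigma}-g_{p,\sigma}\|_{\ell^2(\mathbb Z^2)}+o(1)$ of the segment. If several generic parameters give the same segment, use one that minimizes this distance to within $o(1)$.

Every segment is cut out of the grid by four half-planes, so there are $O(N^8)$ segments. Also $\mu\ge N^{-1/6}$. Hence Lemma 2.2 applies with $k=2r$. Average its bound using (3.3), and charge error 1 to the slopes that are not $2\theta$-generic. This gives
$$\overline{\mathrm{err}}_B(p)\le1-2r/d+\epsilon^2+\epsilon+o(1).$$
Finally, $2r/d\to1/\alpha$, and $\epsilon$ is arbitrary. ∎

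Now take $P=\lceil\mu^{-3}\rceil$ and $P'=\lfloor n/4\rfloor$ in Theorem 3.3. Together with Theorem 3.4, this shows that for fixed $\alpha>1$, $\mu=B^{-\alpha}$, and $B\to\infty$ with $B=N^{o(1)}$,
$$\inf_{\mathcal D\ \mu\text{-coherent}}\ \ \max_{\mu^{-3}\le p\le n/4}\ \overline{\mathrm{err}}_B(p)=1-\frac{\log B}{\log(1/\mu)}+o(1).$$

## 4 Concluding Remarks

Our bounds concern the optimal representation, so no improvement in search algorithms can overcome them. They do not restrict methods that exploit the structure of a coherent dictionary directly, such as those of [4, 18].

Three questions remain. First, when $B$ is a fixed power of $N$, our lower bounds still hold, but we have not shown that they are sharp. Second, Theorem 3.4 averages over slope and position, and we do not know whether its constant can be attained for every individual segment. Third, for packets under restricted isometry and large $N$, the number of terms needed for error $\epsilon$ lies between $2^{\Omega(1/\epsilon)}$ and $2^{O(1/\epsilon^2)}$, and the correct exponent is open.

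## References

[1] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

[2] E. Candès. *Ridgelets: Theory and Applications.* PhD thesis, Stanford University, 1998.

[3] A. Çivril. Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885, 2017.

[4] R. Coifman and M. V. Wickerhauser. Entropy-based algorithms for best basis selection. *IEEE Trans. Inform. Theory*, 38, 1992.

[5] I. Daubechies, A. Grossmann, and Y. Meyer. Painless nonorthogonal expansions. *J. Math. Phys.*, 27, 1986.

[6] D. L. Donoho. Unconditional bases are optimal bases for data compression and for statistical estimation. *Appl. Comput. Harmon. Anal.*, 1, 1993.

[7] D. L. Donoho and X. Huo. Beamlet pyramids. In *Proc. SPIE*, volume 4119, 2000.

[8] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49, 1989.

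[9] D. Elbrächter and P. Petersen. Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727, 2026.

[10] A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Approximation of functions over redundant dictionaries using coherence. In *Proc. SODA*, 2003.

[11] K. Guo, G. Kutyniok, and D. Labate. Sparse multidimensional representations using anisotropic dilation and shear operators. In *Wavelets and Splines*, Nashboro Press, 2006.

[12] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26, 1984.

[13] B. S. Kashin. Lower bounds for $n$-term approximations. *Math. Notes*, 70:574–576, 2001.

[14] J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

[15] E. D. Livshitz. On the optimality of the Orthogonal Greedy Algorithm for $\mu$-coherent dictionaries. *J. Approx. Theory*, 164, 2012.

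[16] J. A. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory*, 50, 2004.

[17] J. A. Tropp, A. C. Gilbert, S. Muthukrishnan, and M. J. Strauss. Improved sparse approximation over quasi-incoherent dictionaries. In *Proc. ICIP*, 2003.

[18] L. Villemoes. Best approximation with Walsh atoms. *Constr. Approx.*, 13:329–355, 1997.

[19] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57, 2011.
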